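# Sharp Error Rates for Reduced Neural Conditional Mean Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A learnware market compares models through compact specifications of their training tasks. The Reduced Neural Conditional Mean Embedding (RNCME) of Mao & Li (2026) compresses a conditional mean embedding, estimated from $n$ samples with ridge parameter $\lambda$, into $m$ vector-weighted atoms. Its known error bound is $O_p(1/\sqrt{n\lambda}+\sqrt\lambda+\lambda^{-1}\sqrt{\ln m/m})$. We prove that the same algorithm has error $O_p(1/\sqrt n+\lambda+1/\sqrt{m\lambda})$, and that the last two terms are sharp in the worst case. Its rate in $m$ is therefore $m^{-1/3}$, where the earlier bound gives $(\ln m/m)^{1/6}$. We then determine the minimax error of all $m$-atom specifications from the input and output spectra, up to constant factors in the error and in $m$, and attain it with bounded weights. For polynomial spectra the bounds match without logarithms, uniformly in the feature dimension, and the exponent of $m$ has a phase transition.

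## 1. Introduction

A learnware is a trained model published together with a description of its task (Zhou, 2016). The market sees these descriptions, called specifications, in place of the training data. It can tell two tasks apart only as accurately as their specifications represent them.

Wu et al. (2023) built specifications from the input distribution. Mao & Li (2026) introduced RNCME to represent the dependence of outputs on inputs. It estimates the conditional mean embedding (CME) $\mathcal U$ on $d$ neural features, and then runs $m$ Frank-Wolfe steps to obtain a reduced operator $\widetilde{\mathcal U}$. Their main theorem (Theorem 3.4) states that

$$\|\mathcal U-\widetilde{\mathcal U}\|_{\rm HS}=O_p\left(\frac1{\sqrt{n\lambda}}+\sqrt\lambda+\frac1\lambda\sqrt{\frac{\ln m}{m}}\right).\tag{1}$$

The best rate in (1) is $n^{-1/4}$, and reaching it takes $m\gtrsim n^{3/2}\ln n$ atoms, which exceeds the sample size. We ask how accurate this algorithm really is, and how accurate any specification with $m$ atoms can be. Our contributions are the following.

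- We find the worst-case order of the error of the unmodified algorithm in $m$ and $\lambda$. An inequality coupling consecutive steps replaces $1/\lambda$ by $1/\sqrt\lambda$. All three terms of (1) improve, and $n^{3/4}$ atoms suffice for error $n^{-1/4}$.
- We characterize the minimax error of $m$-atom CME estimators for every pair of input and output spectra. A deterministic reduction attains it within the RNCME weight constraint.
- For polynomial spectra we obtain the exact minimax rate in $(n,m)$, uniformly in $d$. This gives the number of atoms that is necessary and sufficient for statistical optimality.

Section 2 fixes the setting and Section 3 states the results. Sections 4 and 5 compare them with earlier work, and Section 6 concludes. Full proofs are in the appendices.

## 2. Preliminaries

We first collect the notation and recall the algorithm to be analyzed.

### 2.1. Notations

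Let $\phi:\mathcal X\to\mathbb R^d$ be the input feature map, and let $\psi:\mathcal Y\to\mathcal G$ be the feature map of an output kernel with separable RKHS $\mathcal G$. The pairs $(x_i,y_i)_{i\le n}$ are i.i.d. For operators, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Hilbert-Schmidt. Put

$$C_X=\mathbb E[\phi\otimes\phi],\qquad C_Y=\mathbb E[\psi\otimes\psi],\qquad C_{YX}=\mathbb E[\psi\otimes\phi].$$

The eigenvalues of $C_X$ and $C_Y$, in nonincreasing order, are $\mu_k$ and $\sigma_k$. Hats denote empirical versions. For a summable nonincreasing sequence $\sigma\ge0$ and an integer $p\ge1$, define

$$\eta_p=\eta_p(\sigma)=\min_{0\le j<p}\frac1{p-j}\sum_{k>j}\sigma_k.$$

The choice $j=\lfloor p/2\rfloor$ shows that $\eta_p=o(1/p)$, and that $\eta_p=O(p^{-b})$ if $\sigma_k=O(k^{-b})$ with $b>1$.

Throughout we keep the boundedness assumption of Mao & Li.

**Assumption 2.1.** $\sup_x\|\phi(x)\|\le B_X$ and $\sup_y\|\psi(y)\|\le B_Y$.

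### 2.2. Conditional Mean Embedding

The CME (Song et al., 2009) and its ridge estimate are

$$\mathcal U=C_{YX}C_X^{-1},\qquad \widehat{\mathcal U}=\widehat C_{YX}(\widehat C_X+\lambda I)^{-1}=\sum_{i=1}^n\psi(y_i)q_i=\Psi Q.$$

Here $\Psi$ has columns $\psi(y_i)$, and $Q$ has rows $q_i=n^{-1}\phi(x_i)^{\rm T}(\widehat C_X+\lambda I)^{-1}$. If $C_X$ is singular, we replace $\mathbb R^d$ by the range of $C_X$, which contains $\phi(X)$ almost surely.

Let $\widehat\gamma_1\ge\dots\ge\widehat\gamma_d$ be the eigenvalues of $nQ^{\rm T}Q=\widehat C_X(\widehat C_X+\lambda I)^{-2}$, and let $\widehat\Gamma$ be their sum. By Cauchy-Schwarz and the inequality $t/(t+\lambda)^2\le\min\{t/\lambda^2,1/(4\lambda)\}$,

$$L:=\sum_{i=1}^n\|q_i\|\le\widehat\Gamma^{1/2}\le\min\left\{\frac{B_X}\lambda,\sqrt{\frac d{4\lambda}}\right\}.\tag{2}$$

### 2.3. The RNCME Specification

An *$m$-atom operator* has the form $\sum_{j\le m}\psi(v_j)r_j$, with $v_j\in\mathcal Y$ and $r_j\in\mathbb R^{1\times d}$. RNCME approximates $\widehat{\mathcal U}$ by such an operator subject to

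$$\|r_j\|\le B_X/(m\lambda)\quad\text{for all }j.\tag{3}$$

Starting from $U_0=0$, and writing $h_t(v)=(\widehat{\mathcal U}-U_t)^*\psi(v)$, it iterates

$$v_{t+1}\in\arg\max_{v\in\mathcal Y}\|h_t(v)\|,\qquad \Lambda_{t+1}=\frac{B_X}\lambda\,\psi(v_{t+1})\otimes\frac{h_t(v_{t+1})}{\|h_t(v_{t+1})\|},\qquad U_{t+1}=\frac1{t+1}\sum_{j\le t+1}\Lambda_j.$$

The output is $\widetilde{\mathcal U}=U_m$. As in the original analysis, the maximum is assumed to be attained. Ties are broken arbitrarily, and any unit direction may be used if $h_t\equiv0$.

## 3. Sharp Rates for Reduced CME

We begin with two deterministic bounds on the reduction error. They hold however the features were trained.

### 3.1. The Error of the Frank-Wolfe Reduction

Every step uses a weight of size $B_X/\lambda$, while the total weight $L$ of the target can stay bounded as $\lambda\to0$. The usual analysis charges each step its full squared length. Most of that charge is recovered at the next step.

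**Theorem 3.1.** *For every dataset, every $\lambda>0$ and every $m\ge1$,*

$$\|\widehat{\mathcal U}-\widetilde{\mathcal U}\|\le\frac{B_XB_Y}{m\lambda}+2B_Y\sqrt{\frac{B_XL}{m\lambda}}.$$

*Proof Sketch.* The negative of the last atom is always admissible, so any overshoot raises the next greedy score. This gives a second bound on the growth of the residual, in addition to the usual one. In a suitable convex combination of the two bounds, the greedy scores telescope. See Appendix A.

### 3.2. Finding a Reduced Set Adapted to the Spectra

To reach the minimax error we use a different reduction, based on the lower barrier of Batson et al. (2012). Let $m\ge8$, $p=\lfloor m/8\rfloor$ and $\widehat\eta=\eta_p(\widehat\sigma)$. On the space $\mathcal G_n=\operatorname{span}\{\psi(y_i)\}$, put

$$G_t=\sum_{j\le t}\psi(v_j)\otimes\psi(v_j),\qquad A_t=G_t+p\widehat\eta I+(p-t/2)\widehat C_Y.$$

1. For $t=1,\dots,4p$, choose $v_t\in\{y_1,\dots,y_n\}$ to minimize $\operatorname{tr}(\widehat C_YA_t^{-1})$.
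2. With $G=G_{4p}$, set $\overline{\mathcal U}=G(G+p\widehat\eta I)^{-1}\widehat{\mathcal U}$.

**Proposition 3.2.** *These steps are well defined, and*

$$\|\widehat{\mathcal U}-\overline{\mathcal U}\|^2\le\sum_{k=1}^d\widehat\gamma_k\min\{\widehat\sigma_k,\widehat\eta\}.$$

*After repeating some nodes, $\overline{\mathcal U}$ is an $m$-atom operator with $\|r_j\|\le4\widehat\Gamma^{1/2}/m$ for all $j$.*

By (2), constraint (3) holds whenever $\lambda\le B_X^2/(4d)$. For sigmoid features, where $B_X^2=d$, this reads $\lambda\le1/4$ and covers every value used in the experiments of Mao & Li. For arbitrary $d$ and $\lambda$, running the procedure with ridge parameter $4\lambda$ ensures (3). The proposition is proved in Appendix B.

### 3.3. The Total Error with a Trained Feature Map

The proof of (1) treats $\phi$ as fixed. We also allow it to be trained on the same sample.

**Assumption 3.3.** We have $\phi=\phi_{\widehat\theta}$, where $\widehat\theta$ is a measurable function of the sample with values in a fixed compact subset $\Theta$ of a Euclidean space. Every $\phi_\theta$ is bounded by $B_X$, and $\theta\mapsto\phi_\theta(x)$ is Lipschitz uniformly in $x$. Moreover, $C_X(\theta)\succeq\mu_*I$ on $\Theta$ for some $\mu_*>0$.

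Every fixed bounded feature map satisfies this assumption, with $\Theta$ a single point and the convention of Section 2.2. For a trained map, the target is $\mathcal U=C_{YX}(\widehat\theta)C_X(\widehat\theta)^{-1}$.

**Theorem 3.4.** *Under Assumptions 2.1 and 3.3, the original specification satisfies, for $m\lambda\ge1$,*

$$\|\mathcal U-\widetilde{\mathcal U}\|=O_p\left(\frac1{\sqrt n}+\lambda+\frac1{\sqrt{m\lambda}}\right).\tag{4}$$

*The specification of Section 3.2 satisfies, for $m\ge8$,*

$$\|\mathcal U-\overline{\mathcal U}\|=O_p\left(\frac1{\sqrt n}+\lambda+\sqrt{\eta_{\lfloor m/8\rfloor}}\right).\tag{5}$$

*Proof Sketch.* The empirical covariances converge uniformly over $\Theta$. This gives the first two terms and shows that $\widehat\Gamma=O_p(1)$. Theorem 3.1 and Proposition 3.2 then give the last terms. See Appendix C.

The condition $m\lambda\ge1$ holds eventually whenever (1) tends to zero. The dependence of (4) on $m$ and $\lambda$ is optimal for this algorithm.

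**Proposition 3.5.** *For every $m\ge1$ and $\lambda\in(0,1]$, there is a problem with $d=1$, $\phi\equiv1$ and $B_X=B_Y=1$ on which, with probability tending to one as $n\to\infty$,*

$$\|\mathcal U-\widetilde{\mathcal U}\|\ge\frac1{63}\left(\lambda+\frac1{\sqrt{1+m\lambda}}\right).$$

Thus, with enough data and the best choice of $\lambda$, the worst-case error of RNCME has order exactly $m^{-1/3}$.

### 3.4. The Minimax Error of Specifications with $m$ Atoms

A *model* is a triple $(\phi,\psi,P_{XY})$ that satisfies Assumption 2.1 and $\mathbb E[\psi(Y)\mid X]=\mathcal U\phi(X)$. For a class $\mathcal P$ of models, let

$$\mathcal R_{n,m}(\mathcal P)=\inf_{U'}\sup_{\mathcal P}\mathbb E\|\mathcal U-U'\|.$$

The infimum is over all procedures that receive $\phi$, $\psi$ and the sample, and return an $m$-atom operator $U'$. Their nodes and weights are unrestricted.

Fix $\mu_1\ge\dots\ge\mu_d>0$ and a nonzero summable nonincreasing sequence $\sigma\ge0$. Take $B_X^2\ge\sum_k\mu_k$ and $B_Y^2=\sum_k\sigma_k$. Let $\mathcal P(\mu,\sigma)$ consist of the models in which $C_X$ has spectrum $\mu$ and the $k$-th eigenvalue of $C_Y$ is at most $\sigma_k$ for every $k$. With $\gamma_k=1/\mu_{d+1-k}$, define

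$$\mathcal E(n,p)^2=\sum_{k=1}^d\gamma_k\left(\frac{B_Y^2}n+\min\{\sigma_k,\eta_p(\sigma)\}\right).$$

**Theorem 3.6.** *There are absolute constants $c,C>0$, and a threshold $n_0$ depending only on $(\mu,\sigma,B_X)$, such that for all $n\ge n_0$ and $m\ge8$,*

$$c\,\mathcal E(n,4m)\le\mathcal R_{n,m}(\mathcal P(\mu,\sigma))\le C\,\mathcal E(n,\lfloor m/8\rfloor).$$

*The upper bound is attained by $\overline{\mathcal U}$ with $\lambda=1/n$, and this operator satisfies (3).*

For wide feature maps, the smallest eigenvalue of $C_X$ may be tiny, and a statement uniform in $d$ is more useful. Fix $a,b>1$, $0<s\le1$, $B_X^2\ge\sum_kk^{-a}$ and $B_Y^2\ge\sum_kk^{-b}$. Let $\mathcal Q$ consist of the models, of any finite dimension $d$, with

$$\mu_k\le k^{-a},\qquad\sigma_k\le k^{-b},\qquad\mathcal U=WC_X^s\ \text{ for some }\|W\|\le1.$$

**Theorem 3.7.** *Put $\nu=2as+a+1$. For all $n\ge1$ and $m\ge8$,*

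$$\mathcal R_{n,m}(\mathcal Q)\asymp n^{-as/\nu}+\begin{cases}m^{-abs/\nu},&b\le\nu,\\[2pt] m^{-(b-1)s/(2s+1)},&b>\nu.\end{cases}$$

*The constants depend only on $a,b,s,B_X,B_Y$. The rate is attained by $\overline{\mathcal U}$ with a suitable $\lambda$.*

*Proof Sketch.* Resolving $N$ input directions leaves squared bias $N^{-2as}$ and variance $N^{a+1}/n$. It also costs a squared reduction error $N^a\min\{N,m\}m^{-b}$, and the transition occurs at $N=m$. For the lower bound we construct one distribution on which every set of $m$ nodes is inaccurate in order $\min\{N,m\}$ directions simultaneously. Appendix D proves both theorems.

Consequently, the number of atoms that is necessary and sufficient for the statistical rate $n^{-as/\nu}$ has order

$$\min\left\{n^{1/b},\ n^{(\nu-1)/(\nu(b-1))}\right\}.$$

## 4. Comparison of Guarantees

Table 1 compares the bounds for fixed $d$, with $\lambda$ optimized in each entry.

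*Table 1.* Guaranteed errors and sufficient reduced set sizes, up to constants.

| Guarantee | Error at $m=n$ | Atoms for error $n^{-1/4}$ | Atoms for error $n^{-1/2}$ |
|---|---|---|---|
| Mao & Li, (1) | $(\ln n/n)^{1/6}$ | $n^{3/2}\ln n$ | not reached |
| Same algorithm, (4) | $n^{-1/3}$ | $n^{3/4}$ | $n^{3/2}$ |
| (5), any bounded kernel | $n^{-1/2}$ | $o(\sqrt n)$ | $o(n)$ |
| (5), $\sigma_k=O(k^{-b})$ | $n^{-1/2}$ | $n^{1/(2b)}$ | $n^{1/b}$ |

**Classification** With $K$ labels and $m\ge8(K+1)$ we have $\widehat\eta=0$, so $\overline{\mathcal U}=\widehat{\mathcal U}$.

**Regression** Consider the kernel $e^{-\kappa\|y-y'\|^2}$ on a subset of the unit ball of $\mathbb R^{d_Y}$, and expand the factor $e^{2\kappa\langle y,y'\rangle}$. The terms of degree below $\ell$ form a kernel of rank at most $\ell^{d_Y}$. The remainder is positive semidefinite, with diagonal at most $(2\kappa)^\ell/\ell!$. Hence $\eta_p\le(2\kappa)^\ell/\ell!$ for $p>\ell^{d_Y}$, and $O((\ln n/\ln\ln n)^{d_Y})$ atoms give error $O_p(n^{-1/2})$.

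**Identification** Suppose that all specifications, including the user's, are within $\varepsilon$ of their CMEs. By the triangle inequality, the nearest specification belongs to a learnware whose CME distance to the user's task is within $4\varepsilon$ of the minimum.

## 5. Related Work

**Learnware and Herding** The specification, constraint (3) and the iteration of Section 2.3 are due to Mao & Li (2026). The iteration is a vector-weighted form of herding. It is known that the logarithm can be removed when the target lies in the convex hull of the atoms (Bach et al., 2012; Lacoste-Julien et al., 2015). That argument gives $1/(\lambda\sqrt m)$ here, and Theorem 3.1 gains a further factor $\sqrt\lambda$ when $L$ is bounded. Greedy schemes scaled to the target attain $B_YL/\sqrt m$ (Jones, 1992), but they are different algorithms.

**Quadrature and Sampling** For one scalar integral, Neumayer et al. (2026) obtain squared error $j^{-1}\sum_{k>j}\sigma_k$ with $O(j)$ positively weighted nodes. Krieg & Vybíral (2023) give the corresponding scalar lower bound. The sampling theorems of Dolbeault et al. (2023) and Chkifa et al. (2026) yield, by duality, shared nodes with squared error of order $\widehat\Gamma\,\eta_{cm}(\widehat\sigma)$. This would suffice for the rate in (5) and for the first branch of the upper bound in Theorem 3.7.

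Our Lemma B.2 adapts the barrier argument of Batson et al. (2012), for which Cohen et al. (2016) and Chkifa et al. (2026) give effective-dimension versions. Ridge-regularized quadrature weights appear in Bach (2017). Belhadji et al. (2020) give error formulas for individual eigenfunctions under volume sampling, with unconstrained weights. What we add is the joint minimax characterization, with lower bounds that hold in many input directions at once and upper bounds that respect (3).

**Conditional Mean Embedding** The exponent of $n$ in Theorem 3.7 is the known rate without compression (Li et al., 2022). The $n^{-1/2}$ rate for a fixed finite feature map is classical. Grünewälder et al. (2012) and Broadbent et al. (2025) propose methods for compressing CMEs. El Ahmad et al. (2024) bound the cost of output sketching, in prediction norm, by the reconstruction error of $\psi(Y)$, whose square is at least $\sum_{k>m}\sigma_k$. In Hilbert-Schmidt norm, Theorem 3.7 shows that this tail sum governs the rate only when $b\ge\nu$.

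## 6. Conclusion

The RNCME algorithm has worst-case rate $m^{-1/3}$, with twice the exponent of its earlier guarantee. The best possible $m$-atom specification is governed jointly by the input and output spectra, and it can be computed with bounded weights.

Our lower bounds are worst-case over kernels with the given spectral bounds, so a particular kernel may allow faster rates. The constant factor in $m$ in Theorem 3.6 matters for exponentially decaying spectra. The barrier reduction takes polynomial time, but it uses the $n\times n$ output Gram matrix. Its nodes are training labels, and we make no privacy claim for it.

# A. The Details of the Frank-Wolfe Reduction

## A.1. The Proof of the Upper Bound

*Proof of Theorem 3.1.* Put $\alpha=B_XB_Y/\lambda$ and $\rho=\lambda L/B_X$. By (2), $\rho\in[0,1]$. For an operator $E$, let

$$M(E)=\frac{B_X}\lambda\sup_v\|E^*\psi(v)\|\le\alpha\|E\|.$$

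Then $|\langle E,\Lambda_t\rangle|\le M(E)$ for all $t$, and

$$|\langle E,\widehat{\mathcal U}\rangle|\le\sum_i\|q_i\|\,\|E^*\psi(y_i)\|\le\rho M(E).$$

Also $\|\widehat{\mathcal U}-\Lambda_t\|\le LB_Y+\alpha\le2\alpha$.

Let $E_t=t(\widehat{\mathcal U}-U_t)$ and $M_t=M(E_t)$, so that $E_{t+1}=E_t+\widehat{\mathcal U}-\Lambda_{t+1}$. The selection rule gives $\langle E_t,\Lambda_{t+1}\rangle=M_t$. This also holds at $t=0$, where both sides vanish.

We bound $\Delta_t=\|E_{t+1}\|^2-\|E_t\|^2$ in two ways:

$$\Delta_t=2\langle E_t,\widehat{\mathcal U}-\Lambda_{t+1}\rangle+\|\widehat{\mathcal U}-\Lambda_{t+1}\|^2\le-2(1-\rho)M_t+4\alpha^2,$$

$$\Delta_t=\langle E_t+E_{t+1},\widehat{\mathcal U}-\Lambda_{t+1}\rangle\le-(1-\rho)M_t+(1+\rho)M_{t+1}.$$

Multiplying the first bound by $\rho$ and the second by $1-\rho$, and adding, gives

$$\Delta_t\le(1-\rho^2)(M_{t+1}-M_t)+4\rho\alpha^2.$$

Summing over $t<m$ yields $\|E_m\|^2\le\alpha\|E_m\|+4\rho\alpha^2m$. Hence $\|E_m\|\le\alpha+2\alpha\sqrt{\rho m}$, and division by $m$ proves the claim. $\square$

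## A.2. The Proof of the Lower Bound

*Proof of Proposition 3.5.* Write $\delta=(1+m\lambda)^{-1/2}$.

*Case $\lambda\le20\delta$.* Let $Y$ be uniform on $K=\lceil4m\lambda\rceil+1\ge2$ labels with orthonormal features. Then $\mathcal U=K^{-1}\sum_y\psi(y)$ and $\widehat{\mathcal U}=\sum_yu_y\psi(y)$, where $(1+\lambda)u_y$ is the empirical frequency of $y$. With probability tending to one, $0<u_y<2/K$ for all $y$. On this event, $0<tu_y<1/(2\lambda)$ for $1\le t\le m$.

Suppose $U_t=0$ with $t<m$. Then $h_t(y)=u_y$, so $\Lambda_{t+1}=\psi(y^*)/\lambda$ for some label $y^*$. At the next step,

$$(t+1)h_{t+1}(y^*)=(t+1)u_{y^*}-1/\lambda<-1/(2\lambda),$$

whereas $(t+1)h_{t+1}(y)\in(0,1/(2\lambda))$ for $y\ne y^*$. Thus $\Lambda_{t+2}=-\Lambda_{t+1}$ and $U_{t+2}=0$.

By induction, $U_m$ has at most one nonzero coordinate. Therefore

$$\|\mathcal U-\widetilde{\mathcal U}\|^2\ge\frac{K-1}{K^2}\ge\frac1{2K}\ge\frac{\delta^2}8.$$

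The error is at least $\delta/3\ge(\lambda+\delta)/63$.

*Case $\lambda>20\delta$.* Here $\delta<1/20$, so $m\lambda\ge1$. Take a single label with $\|\psi\|=1$. Then $L\le1$ and $\|\mathcal U-\widehat{\mathcal U}\|=\lambda/(1+\lambda)\ge\lambda/2$. Theorem 3.1 bounds the reduction error by $3/\sqrt{m\lambda}\le5\delta<\lambda/4$. The total error is thus at least $\lambda/4\ge(\lambda+\delta)/8$. $\square$

# B. The Details of the Barrier Reduction

## B.1. Lemmas for the Reduction Proposition

**Lemma B.1.** *We have $\sum_k\min\{\sigma_k,\eta_p\}=p\eta_p$. If $\eta_p=0$, then $\sigma_p=0$. If $\sigma$ dominates the spectrum of $C_Y$, then $\mathbb E\,\eta_p(\widehat\sigma)\le\eta_p(\sigma)$.*

*Proof.* Let $\tau_j=\sum_{k>j}\sigma_k$. Since $\sigma$ is nonincreasing,

$$\sum_k\min\{\sigma_k,\eta_p\}=\inf_{j\ge0}(j\eta_p+\tau_j).$$

Every term in the infimum is at least $p\eta_p$, and the index defining $\eta_p$ gives equality. If $\eta_p=0$, then $\tau_j=0$ for some $j<p$, so $\sigma_p=0$.

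For the last claim, let $P_j$ project onto the top $j$ eigenvectors of $C_Y$. Then $\sum_{k>j}\widehat\sigma_k\le\operatorname{tr}((I-P_j)\widehat C_Y)$, and the right side has mean at most $\tau_j$. $\square$

**Lemma B.2.** *For $0\le t\le4p$, we have $A_t\succ0$ on $\mathcal G_n$ and $\operatorname{tr}(\widehat C_YA_t^{-1})\le1$.*

*Proof.* Write $C=\widehat C_Y$, which is invertible on $\mathcal G_n$. At $t=0$ the trace is $p^{-1}\sum_{\widehat\sigma_k>0}\widehat\sigma_k/(\widehat\sigma_k+\widehat\eta)$. By Lemma B.1 this is at most one, both when $\widehat\eta>0$ and when $\widehat\eta=0$.

Assume the claim at step $t$. The eigenvalues $u_i>0$ of $C^{1/2}A_t^{-1}C^{1/2}$ sum to at most one. Hence $A_t\succeq C$, and $A'=A_t-C/2\succ0$. The eigenvalues $z_i$ of $C^{1/2}A'^{-1}C^{1/2}$ satisfy $1/u_i=1/z_i+1/2$. With $T=\sum z_i$ and $S=\sum z_i^2$, Cauchy-Schwarz gives

$$T^2\le\Big(\sum_iu_i\Big)\sum_i\frac{z_i^2}{u_i}\le T+\frac S2.$$

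Thus $S\ge2T^2-2T\ge T^2-1$. By the Sherman-Morrison formula,

$$\operatorname{tr}\big(C(A'+g\otimes g)^{-1}\big)=T-\frac{\langle g,A'^{-1}CA'^{-1}g\rangle}{1+\langle g,A'^{-1}g\rangle}.$$

As $g$ ranges over $\psi(y_1),\dots,\psi(y_n)$, the numerator averages to $S$ and the denominator to $1+T$. Some label therefore makes the ratio at least $S/(1+T)\ge T-1$. For that label the new trace is at most one. $\square$

## B.2. The Proof of the Reduction Proposition

*Proof of Proposition 3.2.* Put $\beta=p\widehat\eta$ and $F=(G+\beta I)^{-1}$. Lemma B.2 at $t=4p$ gives $G+\beta I\succ p\widehat C_Y$, so $F$ exists.

The matrix $Z=n^{-1}\Psi^*F\Psi$ has the same nonzero eigenvalues as $F^{1/2}\widehat C_YF^{1/2}$, so $Z\preceq I/p$. Also $\beta Z\preceq n^{-1}\Psi^*\Psi$. Hence the $k$-th eigenvalue of $\beta Z$ is at most $\min\{\widehat\sigma_k,\widehat\eta\}$.

Since $\widehat{\mathcal U}-\overline{\mathcal U}=\beta F\widehat{\mathcal U}$ and $0\preceq\beta F\preceq I$, von Neumann's trace inequality gives

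$$\|\widehat{\mathcal U}-\overline{\mathcal U}\|^2\le\beta\operatorname{tr}(\widehat{\mathcal U}^*F\widehat{\mathcal U})=\operatorname{tr}(\beta Z\cdot nQQ^{\rm T})\le\sum_k\widehat\gamma_k\min\{\widehat\sigma_k,\widehat\eta\}.$$

Next, $\overline{\mathcal U}=\sum_{j\le4p}\psi(v_j)r_j$ with $r_j=\psi(v_j)^*F\widehat{\mathcal U}$. These weights satisfy

$$\sum_j\|r_j\|^2=\operatorname{tr}(\widehat{\mathcal U}^*FGF\widehat{\mathcal U})\le\operatorname{tr}(Z\cdot nQQ^{\rm T})\le\widehat\Gamma/p,$$

and so $\sum_j\|r_j\|\le2\widehat\Gamma^{1/2}$. If $\widehat\Gamma=0$, all weights vanish. Otherwise, split each nonzero $r_j$ into $\lceil m\|r_j\|/(4\widehat\Gamma^{1/2})\rceil$ equal parts. Each part obeys the stated bound, and there are at most $4p+m/2\le m$ parts. Pad with zero weights. $\square$

# C. The Proof of the Total Error Theorem

We use two standard facts.

- *Hoeffding's inequality in Hilbert space* (Pinelis, 1994, Theorem 3.5). Independent centered vectors with $\|\xi_i\|\le K$ satisfy $\Pr(\|\sum_{i\le n}\xi_i\|\ge t)\le2e^{-t^2/(2nK^2)}$.
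- *Dudley's inequality* (Vershynin, 2018, Section 8.1). Let $Z_\theta$ be a continuous real process on a compact Euclidean set $\Theta$, whose increments have sub-Gaussian norm at most $K\|\theta-\theta'\|$. Then $\mathbb E\sup_\theta|Z_\theta-Z_{\theta_0}|\le C_\Theta K$, where $C_\Theta<\infty$ depends only on $\Theta$.

*Proof of Theorem 3.4.* The maps $\theta\mapsto\phi_\theta(x)\otimes\phi_\theta(x)$ and $\theta\mapsto\psi(y)\otimes\phi_\theta(x)$ are uniformly bounded and uniformly Lipschitz. Put

$$\Delta_\theta=\|\widehat C_X(\theta)-C_X(\theta)\|+\|\widehat C_{YX}(\theta)-C_{YX}(\theta)\|.$$

By the reverse triangle inequality and the first fact, $\sqrt n\,\Delta_\theta$ satisfies the hypothesis of the second fact with $K$ independent of $n$. Its mean at a fixed $\theta_0$ is bounded. Hence $\Delta=\sup_\theta\Delta_\theta=O_p(n^{-1/2})$.

With probability tending to one, $\Delta\le\mu_*/2$. On this event, at $\theta=\widehat\theta$, we have $\widehat C_X\succeq(\mu_*/2)I$ and $L^2\le\widehat\Gamma\le2d/\mu_*$. Moreover, $\|\mathcal U\|\le B_XB_Y/\mu_*$, and

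$$\widehat{\mathcal U}-\mathcal U=\big[(\widehat C_{YX}-C_{YX})-\mathcal U(\widehat C_X-C_X)-\lambda\mathcal U\big](\widehat C_X+\lambda I)^{-1}.$$

This gives $\|\widehat{\mathcal U}-\mathcal U\|=O_p(n^{-1/2}+\lambda)$, and Theorem 3.1 yields (4).

For (5), Proposition 3.2 bounds the squared reduction error by $\widehat\Gamma\widehat\eta$. Lemma B.1 and Markov's inequality give $\widehat\eta=O_p(\eta_{\lfloor m/8\rfloor})$. $\square$

# D. The Details of the Minimax Rates

## D.1. Lemmas for the Lower Bounds

In both lemmas $\mathcal X=\{\pm1\}^d$ and $\phi(x)=(\sqrt{\mu_k}\,x_k)_{k\le d}$. The coordinates of $X$ are orthonormal in $L^2$, so $C_X=\operatorname{diag}(\mu)$. Fix distinct *active* indices $k_1,\dots,k_D$, and put $g_i=1/\mu_{k_i}$. In each model constructed here, $\mathcal Ue_k=0$ for every inactive $k$. We specify $\psi$ as a Euclidean vector and identify $\mathcal G$ with the span of its values.

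The first lemma is an instance of Assouad's method.

**Lemma D.1.** *Let $J\ge1$ and $n\ge JD^2$. There is a finite family in $\mathcal P(\mu,\sigma)$, with common feature maps, whose members all satisfy*

$$\|\mathcal Ue_{k_i}\|^2=\frac{g_i}{32n}\sum_{j\le J}\sigma_j.$$

*Every estimator has expected error at least $\|\mathcal U\|/4$ on some member.*

*Proof.* Let $X$ be uniform, $\mathcal Y=\{\pm1\}^J$ and $\psi(y)=(\sqrt{\sigma_j/2}\,y_j)_j$. For $\omega\in\{\pm1\}^{J\times D}$, let the $Y_j$ be independent given $X$, with means

$$f_j(X)=\frac1{4\sqrt n}\sum_i\omega_{ji}X_{k_i}.$$

Since $\sum_jf_j^2\le1/16$, we have $\mathbb E[YY^{\rm T}]\preceq2I$, and hence $C_Y\preceq\operatorname{diag}(\sigma_1,\dots,\sigma_J)$. The conditional mean of $\psi(Y)$ is linear in $\phi(X)$, with entries $\mathcal U_{j,k_i}=\omega_{ji}\sqrt{\sigma_jg_i/(32n)}$.

The Kullback-Leibler divergence between signs with means $f$ and $f'$ is at most their $\chi^2$ divergence, $(f-f')^2/(1-f'^2)$. Flipping one entry of $\omega$ therefore gives divergence at most $4/15$ between the laws of the sample. By Pinsker's inequality, their total variation distance is below $1/2$. Under the uniform prior, any guess of $\omega_{ji}$ is thus wrong with probability at least $1/4$.

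Given an estimate $U'$, guess $\omega_{ji}$ by the sign of $U'_{j,k_i}$. Let $S$ be the sum of $\mathcal U_{j,k_i}^2$ over the wrong guesses. Then $S\le\|\mathcal U\|^2$ and $\mathbb ES\ge\|\mathcal U\|^2/4$. The claim follows from $\|\mathcal U-U'\|\ge\sqrt S\ge S/\|\mathcal U\|$. $\square$

The second lemma applies even when the distribution is known.

**Lemma D.2.** *Let $D\le m$ be a power of two. Some model in $\mathcal P(\mu,\sigma)$ has $\|\mathcal Ue_{k_i}\|^2\le g_i\sigma_1$ for all $i$, and every $m$-atom operator $U'$ satisfies*

$$\|\mathcal U-U'\|^2\ge\frac1{16}\sum_{i=1}^Dg_i\min\{\sigma_i,\eta_{4m}\}.$$

*Proof.* Put $\eta=\eta_{4m}$. If $\eta=0$, take $\psi=0$. Otherwise let $w_z=\min\{\sigma_z,\eta\}$. By Lemma B.1, $\sum_{z>D}w_z\ge3m\eta$.

*The distribution.* Starting at index $D+1$, form consecutive blocks $I_1,\dots,I_D$, closing each block as soon as its $w$-mass reaches $2m\eta/D$. A block overshoots by less than $\eta$. Before any block is formed, the unused mass is therefore at least

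$$3m\eta-(D-1)(2m\eta/D+\eta)>2m\eta/D.$$

So all $D$ blocks exist and are finite. Let $\mathcal Y$ be their union, and give $y\in I_l$ the probability

$$\pi_y=\frac{w_y}{D\sum_{z\in I_l}w_z}\le\frac{w_y}{2m\eta}\le\frac1{2m}.$$

Let $H$ be a $D\times D$ Hadamard matrix, and put $u_i(y)=H_{li}$ for $y\in I_l$. The blocks are equally likely, so the $u_i$ form an orthonormal basis for the functions of the block index. Set $X_{k_i}=u_i(Y)$. Let the inactive coordinates be fair signs, independent of each other and of $Y$.

*The kernel.* With $(\delta_y)$ the standard basis of $\mathbb R^{\mathcal Y}$, define

$$\psi(y)=\Big(\big(\sqrt{\sigma_i/2}\,u_i(y)\big)_{i\le D},\ \sqrt{m\eta}\,\delta_y\Big)\in\mathbb R^D\oplus\mathbb R^{\mathcal Y}.$$

Then $\|\psi(y)\|^2\le\sum_k\sigma_k$. A positive semidefinite matrix with two diagonal blocks is at most twice its block diagonal, so

$$C_Y\preceq\operatorname{diag}(\sigma_i)_{i\le D}\oplus\operatorname{diag}(2m\eta\pi_y)_{y\in\mathcal Y}.$$

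Since $2m\eta\pi_y\le\sigma_y$, the spectrum of $C_Y$ is dominated by $\sigma$.

The input reveals exactly the block of $Y$. Hence $\mathbb E[\psi(Y)\mid X]=\sum_i\mathbb E[u_i\psi]X_{k_i}$ is linear in $\phi(X)$, and

$$\mathcal Ue_{k_i}=\sqrt{g_i}\sum_y\pi_yu_i(y)\psi(y).$$

For a unit vector $f$, Cauchy-Schwarz gives $\langle f,\mathbb E[u_i\psi]\rangle^2\le\langle f,C_Yf\rangle\le\sigma_1$. This proves the first claim.

*The error.* Let $V$ be the node set of $U'$, and let $\kappa=\pi(\mathcal Y\setminus V)\ge1/2$. Fix $i$. Since $u_i=\pm1$, we can write

$$(\mathcal U-U')e_{k_i}=\sqrt{g_i}\sum_yc_yu_i(y)\psi(y),\qquad c_y=\pi_y\ \text{ for }y\notin V.$$

Put $t=\sum_{y\in V}c_y$, so that $m\sum_{y\in V}c_y^2\ge t^2$. Keeping only coordinate $i$ and the coordinates in $V$ gives

$$\frac{\|(\mathcal U-U')e_{k_i}\|^2}{g_i}\ge\frac{\sigma_i}2(\kappa+t)^2+\eta t^2\ge\frac{\min\{\sigma_i,\eta\}}2\cdot\frac{\kappa^2}2\ge\frac{\min\{\sigma_i,\eta\}}{16}.$$

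Summing over $i$ completes the proof. $\square$

## D.2. A Lemma for the Upper Bounds

**Lemma D.3.** *In every model, $\widehat{\mathcal U}-\mathcal U=\Xi-\lambda\mathcal U(\widehat C_X+\lambda I)^{-1}$, where*

$$\mathbb E\big[\|\Xi\|^2\mid x_1,\dots,x_n\big]\le B_Y^2\widehat\Gamma/n.$$

*Proof.* Let $\xi_i=\psi(y_i)-\mathcal U\phi(x_i)$ and $\Xi=\sum_i\xi_iq_i$. The identity follows from $\sum_i\phi(x_i)q_i=\widehat C_X(\widehat C_X+\lambda I)^{-1}$. Given the inputs, the $\xi_i$ are independent and centered, with second moments at most $B_Y^2$. Finally, $\sum_i\|q_i\|^2=\widehat\Gamma/n$. $\square$

## D.3. The Proof for Arbitrary Spectra

*Proof of Theorem 3.6.*

*Upper bound.* Take $\lambda=1/n$ and $p=\lfloor m/8\rfloor$. Constraint (3) holds once $n\ge4d/B_X^2$. Consider the events

$$\Omega_X=\{\widehat C_X\succeq C_X/2\},\qquad\Omega_Y=\{\widehat\sigma_k\le2\sigma_k\text{ for all }k\le d\}.$$

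If $\sigma_k=0$, then $\widehat\sigma_k=0$ almost surely. By Weyl's inequality and Hoeffding's inequality, both events therefore hold except with probability $4e^{-c'n}$, where $c'>0$ depends only on $(\mu,\sigma,B_X)$. We always have $\|\overline{\mathcal U}\|\le\|\widehat{\mathcal U}\|\le nB_XB_Y$ and $\|\mathcal U\|\le B_XB_Y/\mu_d$. The exceptional event thus contributes $o(n^{-1/2})$ to the risk, uniformly in $m$ and in the model.

On $\Omega_X$ we have $\widehat C_X(\widehat C_X+\lambda I)^{-2}\preceq2C_X^{-1}$, so $\widehat\gamma_k\le2\gamma_k$. On this event the second term in Lemma D.3 has norm at most $2\|\mathcal U\|/(n\mu_d)=o(n^{-1/2})$. Since $\Omega_X$ depends only on the inputs,

$$\mathbb E\big[1_{\Omega_X}\|\Xi\|^2\big]\le\frac{2B_Y^2}n\sum_k\gamma_k.$$

Proposition 3.2, Jensen's inequality and Lemma B.1 give

$$\mathbb E\big[1_{\Omega_X\cap\Omega_Y}\|\widehat{\mathcal U}-\overline{\mathcal U}\|^2\big]\le4\sum_k\gamma_k\min\{\sigma_k,\eta_p\}.$$

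For $n\ge n_0$, the two $o(n^{-1/2})$ terms are at most $\mathcal E(n,p)$. The triangle inequality now proves the upper bound.

*Lower bound.* Write $\mathcal R=\mathcal R_{n,m}(\mathcal P(\mu,\sigma))$ and take $k_i=d+1-i$, so that $g_i=\gamma_i$. Choose $J$ with $\sum_{j\le J}\sigma_j\ge B_Y^2/2$, and require $n_0\ge Jd^2$. Lemma D.1 with $D=d$ gives

$$\mathcal R^2\ge\frac{B_Y^2}{1024\,n}\sum_k\gamma_k.$$

Next apply Lemma D.2 with the largest power of two $D\le\min\{m,d\}$. Its summands are nonincreasing, so

$$\mathcal R^2\ge\frac1{32}\sum_{k\le\min\{m,d\}}\gamma_k\min\{\sigma_k,\eta_{4m}\}.$$

Finally, let $X=Y$ be uniform on $\{\pm1\}^d$, with the same $\phi$ and with $\psi(y)=(\sqrt{\sigma_k}\,y_{d+1-k})_{k\le d}$. The squared singular values of $\mathcal U$ are $\gamma_k\sigma_k$. An $m$-atom operator has rank at most $m$, so the Eckart-Young theorem gives

$$\mathcal R^2\ge\sum_{m<k\le d}\gamma_k\sigma_k.$$

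Averaging the three inequalities yields $\mathcal R\ge c\,\mathcal E(n,4m)$. $\square$

## D.4. The Proof for Polynomial Spectra

*Proof of Theorem 3.7.* Implicit constants depend only on $a,b,s,B_X,B_Y$. Define

$$N_1=n^{1/\nu},\qquad N_2=\max\{m^{b/\nu},\,m^{(b-1)/(\nu-1)}\}.$$

Then $N_2^{\nu-1}\min\{N_2,m\}=m^b$, and the first entry of the maximum is the larger one exactly when $b\le\nu$. Since $\nu-1=a(2s+1)$, the claimed rate is $N_1^{-as}+N_2^{-as}$.

*Upper bound.* Let $N=\min\{N_1,N_2\}$, $\lambda=N^{-a}$ and $p=\lfloor m/8\rfloor$. Put $\widehat{\mathcal N}=\operatorname{tr}(\widehat C_X(\widehat C_X+\lambda I)^{-1})$. This trace is concave in $\widehat C_X$, so

$$\mathbb E\widehat{\mathcal N}\le\sum_k\min\{1,k^{-a}/\lambda\}\lesssim N.$$

Since $\widehat\Gamma\le\widehat{\mathcal N}/\lambda$, Lemma D.3 gives $\mathbb E\|\Xi\|^2\lesssim N^{a+1}/n\le N^{-2as}$.

For the bias, let $B=\lambda\mathcal U(C_X+\lambda I)^{-1}$. The condition $\mathcal U=WC_X^s$ gives $\|B\|\le\lambda^s$ and $\|\mathcal U\|\le1$. The latter implies $\|BC_X^{1/2}\|^2\le\lambda/4$. Now

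$$\lambda\mathcal U(\widehat C_X+\lambda I)^{-1}=B+B(C_X-\widehat C_X)(\widehat C_X+\lambda I)^{-1},$$

and independence of the samples gives

$$\mathbb E\|B(C_X-\widehat C_X)\|^2\le\frac{B_X^2}n\|BC_X^{1/2}\|^2\le\frac{B_X^2\lambda}{4n}.$$

The bias therefore has expected norm at most $\lambda^s+B_X/(2\sqrt{n\lambda})\lesssim N^{-as}$.

For the reduction error, Proposition 3.2 and the identity in Lemma B.1 give

$$\|\widehat{\mathcal U}-\overline{\mathcal U}\|^2\le\widehat\eta\min\{\widehat\Gamma,p\widehat\gamma_1\}\le\frac{\widehat\eta}\lambda\min\{\widehat{\mathcal N},m\}.$$

Since $\mathbb E\widehat\eta\lesssim m^{-b}$, Cauchy-Schwarz and $N\le N_2$ yield

$$\big(\mathbb E\|\widehat{\mathcal U}-\overline{\mathcal U}\|\big)^2\lesssim m^{-b}N^a\min\{N,m\}\le N^{-2as}.$$

Adding the three contributions proves the upper bound.

*Lower bound in $n$.* Apply Lemma D.1 with $J=1$, $d=D=\lfloor N_1\rfloor$, $\mu_k=k^{-a}$ and $\sigma_k=k^{-b}$. It applies because $\nu>2$ implies $D^2\le n$. The resulting models lie in $\mathcal Q$, since

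$$\|\mathcal UC_X^{-s}\|^2=\frac1{32n}\sum_{k\le D}k^{\nu-1}\le1.$$

They have $\|\mathcal U\|^2=(32n)^{-1}\sum_{k\le D}k^a\gtrsim N_1^{-2as}$. Hence $\mathcal R_{n,m}(\mathcal Q)\gtrsim N_1^{-as}$.

*Lower bound in $m$.* Take $d=2\lceil N_2\rceil$ and $\mu_k=k^{-a}$. Let $D$ be the largest power of two not exceeding $\min\{N_2,m\}$. Make the last $D$ indices active, so that $N_2\le k_i\le4N_2$.

Put $\epsilon=4^{-b-\nu}$. Let $\sigma_k=\epsilon m^{-b}$ for $k\le4m$, and $\sigma_k=0$ otherwise. Then $\sigma_k\le k^{-b}$ and $\eta_{4m}=\epsilon m^{-b}$. The model of Lemma D.2 lies in $\mathcal Q$, since

$$\|\mathcal UC_X^{-s}\|^2\le D(4N_2)^{\nu-1}\epsilon m^{-b}\le1.$$

On this model, every $m$-atom operator has squared error at least

$$\frac1{16}DN_2^a\,\epsilon m^{-b}\ge\frac\epsilon{32}N_2^{a-\nu+1}=\frac\epsilon{32}N_2^{-2as}.$$

Thus $\mathcal R_{n,m}(\mathcal Q)\gtrsim\max\{N_1^{-as},N_2^{-as}\}$, which matches the upper bound. $\square$
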